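# Depth as a Preconditioner for Physics-Informed Neural Networks: Logarithmically Many Gradient Steps for Elliptic Problems in up to Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed neural networks (PINNs) train slowly because their loss is ill-conditioned. We show that depth can remove this ill-conditioning. We study row-equilibrated networks with one fixed smooth bounded activation and a geometrically weighted readout from every layer. When such a network is initialized in the chaotic phase, its layers act as the levels of a multilevel preconditioner.

We consider semilinear elliptic Dirichlet problems with a monotone Lipschitz nonlinearity on smooth domains of dimension at most three, and impose the boundary condition by reflection. Plain gradient descent then reaches $H^2$ error $\varepsilon$ in $O(\log(1/\varepsilon))$ steps, using depth $O(\log(1/\varepsilon))$ and polynomially many neurons and collocation points.

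Within this family of networks, both depth and chaos are needed. For one fixed Poisson problem, any method with steps of bounded norm needs $\varepsilon^{-\Omega(1)}$ steps if the depth is bounded, at every width above a constant. The same holds at logarithmic depth and large polynomial width if the network is not chaotic. The Gaussian activation $e^{-z^2/2s^2}$ is chaotic exactly when $s<\sqrt2-1$. For it we also prove a two-sided scaling law for the infinite-width residual Neural Tangent Kernel of the periodic Poisson problem.

## 1 Introduction

A physics-informed neural network solves a partial differential equation (PDE) by minimizing the squared residual of a network at collocation points (Raissi et al., 2019). The main weakness of the method is optimization. The differential operator amplifies high frequencies, a smooth network suppresses them, and the two effects do not cancel. The Neural Tangent Kernel (NTK) of the residual is therefore badly conditioned, and each further digit of accuracy costs more than the last.

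Saratchandran, Chng and Lucey (2024) proposed to attack this through the architecture, using Gaussian activations and weight matrices with rows normalized to unit length. Their NTK analysis concerns the boundary term, and their argument for row equilibration is heuristic. They leave open a scaling law for the NTK of the PDE residual.

Behind this lies a larger question. Can a deep network with one fixed activation and unit rows precondition a PDE as multigrid does, so that the number of steps per digit stays bounded?

We show that it can for elliptic problems in dimension $d\le3$, provided that every layer is connected to the output. In a chaotic network each layer stretches small distances by a fixed factor, so successive layers supply features at geometrically increasing frequencies. A suitable weighting of these layers makes the NTK equivalent to $(1-\Delta)^{-2}$ up to a frequency exponential in the depth. This cancels the conditioning of a second-order operator.

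Our main contributions are:

1. **A scaling law for the residual NTK** (Theorem 3.1). For the periodic Poisson problem on an $n^d$ grid, at infinite width, $O(\log n)$ chaotic layers give a bounded condition number. For Gaussian activations with $s>\sqrt2-1$, the condition number is exponential in $n$ at every depth.
2. **Geometric convergence to the PDE solution** (Theorem 4.1). For semilinear elliptic Dirichlet problems, gradient descent on all parameters of a chaotic network of polynomial width reaches $H^2$ error $\varepsilon$ in $O(\log(1/\varepsilon))$ steps.
3. **An exponential separation** (Theorem 4.2). Networks of the same form need polynomially many bounded steps if their depth is bounded, or if they are wide, of logarithmic depth and not chaotic. The bound for bounded depth does not assume the kernel regime.

## 2 Related Work

**Optimization:** Wang et al. (2022) derived the NTK of a PINN, and Rathore et al. (2024) studied the ill-conditioning of the loss. Jin and Wu (2026) study the extreme eigenvalues of the Gram matrix of shallow PINNs, and Lyu (2026) gives positivity criteria with finite-width convergence results. Global convergence of wide PINNs is proved by Jiang et al. (2023) for linear problems and by Sirignano et al. (2026) for nonlinear ones. Nießen and Müller (2025) obtain the rate $T^{-1/2}$ for projected gradient descent.

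The closest work is that of De Ryck et al. (2024). They observe that the ideal tangent kernel is the Green's function of $\mathcal N^*\mathcal N$, where $\mathcal N$ is the differential operator, and they realize it for linear Fourier models. Molina et al. (2026) adapt the initialization of Fourier features to the operator. In these constructions the frequencies are put in by hand, whereas here depth generates them.

**Activations and Architecture:** The order-to-chaos transition in deep networks was described by Poole et al. (2016). Di Lillo et al. (2024) located it for the Gaussian activation and computed the growth of spectral moments with depth. Agarwal et al. (2021) proved that depth improves the conditioning of kernel matrices by driving them toward the identity. Xiao et al. (2020) showed that in the chaotic phase this destroys generalization. Our weighting avoids that trade-off, and we bound the true PDE error.

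We use several known ideas: the branching-process form of compositional kernels (Liang and Tran-Bach, 2022), additive multilevel preconditioning (Bramble et al., 1990), Sobolev gradients (Neuberger, 1997) and lazy training (Chizat et al., 2019). Intermediate outputs of increasing bandwidth also appear in Lindell et al. (2022).

## 3 Deep Equilibrated Networks: Insights through the NTK

### 3.1 Basics

Throughout, $d\in\{1,2,3\}$, $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $\langle k\rangle=\max(1,|k|)$, and $G$ is a standard normal variable. We assume the following about the activation.

**A1.** The function $\phi$ is smooth, it and each of its derivatives are bounded, and $\mathbb E\,\phi(\sqrt qG)^2=q$ for some $q>0$.

Fix such a $q$ and put $\chi=\mathbb E\,\phi'(\sqrt qG)^2$. The network is *chaotic* if $\chi>1$.

We embed the input as $h_0(x)=\sqrt{q/(2d)}\,(\sqrt d,\cos x_1,\sin x_1,\dots,\cos x_d,\sin x_d)$. The network of depth $L$ and width $m$ is

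$$
\begin{aligned}
&z_1=W_1h_0+b_1,\qquad z_l=P_lW_lh_{l-1}+b_l\quad(2\le l\le L),\qquad h_l=\phi(z_l),\\
&v_\theta=\frac1{\sqrt m}\sum_{l=1}^L\gamma_l\,a_l\cdot h_l .
\end{aligned}
$$

Here $P_l$ is the diagonal matrix that scales the rows of $W_l$ to unit length, as in Saratchandran et al. (2024). The trainable parameters are $\theta=(W,b,a)$, with the Euclidean norm. At the initialization $\theta_0$, the entries of $W$ are independent standard normals and $a=b=0$.

The numbers $\gamma_l\in[0,1]$ are fixed. For a chaotic network we call

$$\gamma_l=\chi^{-(4-d)l/4}\tag{1}$$

the *multilevel weights*.

Since $a=0$, the NTK at initialization is $\sum_l\gamma_l^2\,h_l(x)\cdot h_l(y)/m$. As $m\to\infty$ it converges to a kernel

$$\Theta_L(x,y)=\sum_{k\in\mathbb Z^d}\hat\Theta_L(k)e^{ik\cdot(x-y)} .$$

The residual NTK of the periodic Poisson problem is the matrix $K_{rr}=\big(\Delta_x\Delta_y\Theta_L(x_i,x_j)\big)$. We take the $x_i$ to be the uniform grid with $n\ge2$ points per axis and $N=n^d$ points in all. We write $\kappa$ for the condition number.

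### 3.2 Motivation

In the kernel regime, gradient descent on $\frac12\|\Delta v+f\|_{L^2}^2$ damps the frequency $k$ at a rate proportional to $|k|^4\hat\Theta_L(k)$. The largest rate limits the step size. We therefore want $\hat\Theta_L(k)\asymp|k|^{-4}$.

A fixed smooth layer cannot provide this, because its spectrum decays faster than every power. In a chaotic network, however, layer $l$ puts spectral mass of order $\chi^{-dl/2}$ on each frequency of size about $\chi^{l/2}$. The weights (1) turn this mass into $|k|^{-4}$.

### 3.3 Main result

**Theorem 3.1.** *The constants $c,C>0$ below depend only on $\phi$ and $d$.*

*(a) Assume A1 and $\chi>1$, and use the weights (1). Then*

$$c\langle k\rangle^{-4}\le\hat\Theta_L(k)\le C\langle k\rangle^{-4}\qquad\text{whenever }2\langle k\rangle\le\chi^{L/2}.$$

*If $L$ is the least integer with $\chi^{L/2}\ge2n$, then every eigenvalue of $K_{rr}$ lies in $[cN,CN]$.*

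*(b) Let $\phi(z)=e^{-z^2/2s^2}$. Then A1 holds, and $\chi$ is greater than, equal to or less than $1$ according as $s$ is less than, equal to or greater than $\sqrt2-1$. Put $\nu_L=(1+\chi+\dots+\chi^L)^{1/2}$. If $\nu_L\le n$, then*

$$c\,n^{-4}e^{cn/\nu_L}\;\le\;\inf_{\gamma\ne0}\kappa(K_{rr})\;\le\;C\,n^4e^{Cn/\nu_L}.$$

There are thus three regimes for the Gaussian.

- If $s>\sqrt2-1$, then $\nu_L$ is bounded, and no depth prevents an exponential condition number.
- If $s=\sqrt2-1$, even a polynomial condition number requires depth $\Omega(n^2/\log^2n)$.
- If $s<\sqrt2-1$, logarithmic depth gives a bounded condition number.

Saratchandran et al. report that $s$ between $0.1$ and $0.4$ worked best. This range lies just below $\sqrt2-1\approx0.414$, although their networks are shallow and are not exactly ours.

What matters in part (a) is the gain of the activation. Plain $\tanh$ admits no $q>0$, but $\tanh(z/s)$ with $s<1$ satisfies A1 and is chaotic by the Gaussian Poincaré inequality.

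## 4 Depth-Preconditioned Neural Architectures

### 4.1 Convergence to the solution

A well-conditioned kernel matrix does not by itself imply that the PDE is solved. We now bound the true error, at finite width, for the problem

$$\mathcal N[u]:=-\nabla\cdot(A\nabla u)+g(x,u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$

**A2.** The domain $\Omega$ is smooth, with closure in $(-\pi,\pi)^d$. The matrix $A$ is smooth, symmetric and positive definite on $\bar\Omega$, and $f\in C^1(\bar\Omega)$. The function $g$ is smooth with $\partial_ug\ge0$, and $\partial_ug$ and its first derivatives are bounded.

This problem has a unique solution $u^*\in H^2\cap H_0^1(\Omega)$.

We impose the boundary condition by the method of images. Let $x\mapsto x^*$ be reflection along the normal in a thin tubular neighbourhood of $\partial\Omega$. Let $\zeta$ be a smooth cutoff supported there, equal to $1$ near $\partial\Omega$, with $\zeta(x^*)=\zeta(x)$. Define

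$$(Bv)(x)=v(x)-\zeta(x)v(x^*),\qquad u_\theta=Bv_\theta .$$

Then $u_\theta=0$ on $\partial\Omega$. Partition $\Omega$ into cells of diameter at most $\tau$ and volumes $\omega_i$, and choose a point $x_i$ in each cell. The loss is

$$\mathcal L(\theta)=\frac12\sum_i\omega_i\big(\mathcal N[u_\theta](x_i)-f(x_i)\big)^2 .$$

**Theorem 4.1.** *Assume A1, A2 and $\chi>1$, and use the weights (1). There are $\eta,c,C>0$, depending only on $\phi$ and the boundary value problem, with the following property. Let $L\ge1$, $m\ge C^L$ and $\tau\le C^{-L}$. With probability at least $1-10^{-L}$, the iterates $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$ satisfy*

$$\|u_{\theta_t}-u^*\|_{H^2(\Omega)}\le Ce^{-ct}\quad\text{and}\quad\|\theta_{t+1}-\theta_t\|\le C\qquad(0\le t\le cL).$$

Error $\varepsilon$ is therefore reached in $O(\log(1/\varepsilon))$ steps. It suffices to take $L=O(\log(1/\varepsilon))$, with width and number of collocation points polynomial in $1/\varepsilon$. The activation and the step size do not depend on $\varepsilon$, and the network never uses the coefficients of the PDE.

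### 4.2 Depth and chaos are necessary

**Theorem 4.2.** *Assume A1, and let $\Omega$ be as in A2. There are a Poisson problem on $\Omega$ with $f\in C^1(\bar\Omega)$ and constants $c,C>0$ with the following property. Let $L\ge1$ and $m\ge CL$, and let $\gamma_l\in[0,1]$ be arbitrary. With probability at least $1-10^{-L}$, for every $\varepsilon\in(0,1)$, every $\theta$ with $\|u_\theta-u^*\|_{L^2(\Omega)}\le\varepsilon$ satisfies:*

*(a) $1+\|\theta-\theta_0\|\ge c\,\varepsilon^{-c/L}$;*

*(b) $1+\|\theta-\theta_0\|\ge c\,\varepsilon^{-c}/L$, provided that $\chi\le1$ and $m\ge C^L+\varepsilon^{-1}$.*

*The same statements hold with $v_\theta$ in place of $u_\theta$.*

The theorem applies to any loss, including one with a boundary penalty. A method with steps of bounded norm, such as the one in Theorem 4.1, needs $\Omega(\|\theta-\theta_0\|)$ steps to reach $\theta$. Gradient flow needs time at least $\|\theta-\theta_0\|^2/\mathcal L(\theta_0)$, by the Cauchy–Schwarz inequality.

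Part (a) also shows that a polylogarithmic number of bounded steps requires depth $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. The depth in Theorem 4.1 is optimal up to this $\log\log$ factor.

## 5 Conclusion and Limitations

In a chaotic equilibrated network with a readout from every layer, depth plays the role of the grid hierarchy in multigrid. For the elliptic problems above, it reduces the number of gradient steps from polynomial to logarithmic in $1/\varepsilon$.

The results have several limitations.

- They require $d\le3$ and do not cover time-dependent equations.
- Theorem 4.1 uses readouts from all layers and an exactly imposed boundary condition, so it does not apply to the architecture of Saratchandran et al. unchanged.
- Its proof is in the lazy regime, where the hidden weights barely move. The exponents for the width and the number of points are not optimized, so we do not claim the total cost of multigrid.
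- Theorem 4.2 concerns the stated parametrization and a fixed activation. It does not exclude shallow networks with hand-chosen large frequencies, or optimizers with very long steps.
- We report no experiments.

## A Appendix

### A.1 Notation and preliminary facts

The constants $c,C>0$ may change from line to line. They depend only on $\phi$, $d$ and the boundary value problem. We write $\mu=\sqrt\chi$, and $\|\cdot\|_\sigma$ for the norm of $H^\sigma(\mathbb T^d)$. A kernel acts on a functional $\Lambda$ by $(\Theta\Lambda)(x)=\Lambda[\Theta(x,\cdot)]$. In this sense $\Theta_L$ is a Fourier multiplier proportional to $\hat\Theta_L$.

**Branching representation.** Let $\Gamma(t)=q^{-1}\mathbb E\,\phi(\sqrt qG)\phi(\sqrt qG')$, where $G,G'$ are standard normals with correlation $t$. By the Hermite expansion (Daniely et al., 2016), $\Gamma$ is a power series with nonnegative coefficients, and

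$$\Gamma^{(p)}(1)=q^{p-1}\,\mathbb E\,\phi^{(p)}(\sqrt qG)^2\qquad(p\ge0).$$

So $\Gamma$ generates a probability law on the nonnegative integers with mean $\chi$ and all moments finite. Let $Z_l$ be the Galton–Watson process with this offspring law and $Z_0=1$.

We have $h_0(x)\cdot h_0(y)=q\,\Gamma_0(x-y)$, where $\Gamma_0(x)=\frac12+\frac1{2d}\sum_i\cos x_i$. Define

$$K_l(x,y)=q\,\Gamma^{\circ l}\big(\Gamma_0(x-y)\big),\qquad\Theta_L=\sum_{l\le L}\gamma_l^2K_l .$$

Section A.6 shows that this is the infinite-width NTK.

The function $\Gamma_0$ is the characteristic function of one step of the lazy simple random walk on $\mathbb Z^d$. If $p_j$ is the law of that walk after $j$ steps, then

$$\hat K_l(k)=q\,\mathbb E\,p_{Z_l}(k).\tag{2}$$

We use the standard Gaussian estimates for this walk (Delmotte, 1999). For $j\ge1$,

$$p_j(k)\le Cj^{-d/2}e^{-c|k|^2/j},\qquad\text{and}\qquad p_j(k)\ge cj^{-d/2}e^{-C|k|^2/j}\ \text{ if }|k|_1\le j .\tag{3}$$

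In particular,

$$p_j(k)\le C|k|^{-d}e^{-c|k|^2/j}\qquad(k\ne0).\tag{4}$$

### A.2 Preliminary lemmas

**Lemma A.1.** *Let $M_l=\chi^l$ if $\chi>1$, and $M_l=l$ if $\chi\le1$. For all integers $p,l\ge1$, we have $\mathbb EZ_l^p\le C_pM_l^p$ and*

$$\hat K_l(k)\le C_p\langle k\rangle^{-d}\min\big\{1,\;M_l^p\langle k\rangle^{-2p}\big\}.$$

*Proof.* We have $\mathbb EZ_l=\chi^l$. For $p\ge2$, expand the $p$-th power of a sum of $Z_l$ independent offspring variables. This gives

$$\mathbb E[Z_{l+1}^p\mid Z_l]\le\chi^pZ_l^p+C_pZ_l^{p-1}.$$

The moment bound follows by induction on $p$. For $k\ne0$, (4) gives $p_j(k)\le C_p|k|^{-d}\min\{1,(j/|k|^2)^p\}$, and this also holds for $j=0$. Now apply (2). The case $k=0$ is trivial. ∎

**Lemma A.2.** *Let $\phi(z)=e^{-z^2/2s^2}$. Then A1 holds with a unique $q$, and $\chi-1$ has the sign of $\sqrt2-1-s$. With $\pi_l=\chi^l/\nu_l^2$, for all $l\ge1$ and $k\ne0$,*

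$$c\,\pi_l\,\nu_l^{-d}e^{-C|k|/\nu_l}\le\hat K_l(k)\le C\,\pi_l\,|k|^{-d}e^{-c|k|/\nu_l}.$$

*Proof.* A centred Gaussian pair $(X,X')$ with covariance $\Sigma$ satisfies $\mathbb E\,\phi(X)\phi(X')=\det(I+\Sigma/s^2)^{-1/2}$. The equation for $q$ is therefore $q^2(1+2q/s^2)=1$, which has one positive root. The same formula gives

$$\Gamma(t)=\big(1+\chi(1-t^2)\big)^{-1/2},\qquad\chi=q^4/s^4 .$$

Thus $\chi-1$ has the sign of $q-s$, which is the sign of $1-s^2-2s$.

Put $F(y)=1/(1+\chi(1-y))$. Then $\Gamma^{\circ l}(t)^2=F^{\circ l}(t^2)$, and induction gives

$$\frac{1-F^{\circ l}(y)}{1-y}=\frac{\chi^l}{1+(\nu_l^2-1)(1-y)} .$$

Since $\Gamma$ is even, $Z_l=2Y$ for an integer variable $Y$. If $Y'$ is an independent copy of $Y$, then $Y+Y'$ has generating function $F^{\circ l}$. The last display then says that

$$\mathbb P(Y+Y'>j)=\pi_l(1-\nu_l^{-2})^j\qquad(j=0,1,2,\dots).$$

We also have $\mathbb P(Z_l>2j)\le\mathbb P(Y+Y'>j)\le2\,\mathbb P(Z_l>j)$ and $\nu_l^2\ge1+\chi$. Hence

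$$c\,\pi_le^{-Ct/\nu_l^2}\le\mathbb P(Z_l>t)\le C\,\pi_le^{-ct/\nu_l^2}\qquad(t\ge0).\tag{5}$$

For the upper bound on $\hat K_l$, split (2) into the events $1\le Z_l\le\nu_l|k|$ and $Z_l>\nu_l|k|$, and use (4) and (5).

For the lower bound, take $t=\nu_l^2+d\,\nu_l|k|$, so that $t\ge|k|_1$ and $t\ge\nu_l^2$. By (5), for a large constant $D$,

$$\mathbb P(t<Z_l\le Dt)\ge c\,\pi_le^{-Ct/\nu_l^2}\ge c\,\pi_le^{-C|k|/\nu_l}.$$

On this event, (3) gives $p_{Z_l}(k)\ge c\,t^{-d/2}e^{-C|k|^2/t}\ge c\,\nu_l^{-d}e^{-C|k|/\nu_l}$. ∎

### A.3 Proof of Theorem 3.1

The matrix $K_{rr}$ is circulant. Its eigenvalues are

$$N\sum_{k'\in k+n\mathbb Z^d}|k'|^4\,\hat\Theta_L(k'),\tag{6}$$

one for each class $k$ modulo $n$.

*Part (a).* Here $\gamma_l^2=\mu^{-(4-d)l}$. Lemma A.1 with $p=3$ gives

$$\gamma_l^2\hat K_l(k)\le C\langle k\rangle^{-4}\min\Big\{\big(\langle k\rangle/\mu^l\big)^{4-d},\ \big(\mu^l/\langle k\rangle\big)^{d+2}\Big\}.$$

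Since $4-d\ge1$, summing the geometric series yields

$$\hat\Theta_L(k)\le C\langle k\rangle^{-4}\min\big\{1,(\mu^L/\langle k\rangle)^{d+2}\big\},\tag{7}$$

$$0\le\hat\Theta_\infty(k)-\hat\Theta_L(k)\le C\langle k\rangle^{-4}\min\big\{1,\langle k\rangle/\mu^L\big\}.\tag{8}$$

For the lower bound, let $l$ be the least integer with $\mu^l\ge2\langle k\rangle$. Then $1\le l\le L$ and $\mu^l\le2\mu\langle k\rangle$. By Lemma A.1 and the Paley–Zygmund and Markov inequalities,

$$\mathbb P\big(\chi^l/2\le Z_l\le C\chi^l\big)\ge c .$$

On this event $Z_l\ge\langle k\rangle^2\ge|k|_1$, so (3) gives $p_{Z_l}(k)\ge c\mu^{-dl}$. Therefore

$$\hat\Theta_L(k)\ge\gamma_l^2\hat K_l(k)\ge c\mu^{-4l}\ge c\langle k\rangle^{-4}.$$

Now suppose that $2n\le\mu^L\le2\mu n$. Each class modulo $n$ contains a nonzero $k'$ with $|k'|\le n$, so (6) is at least $cN$. By (7), it is at most $CN\sum_{k'}\min\{1,(Cn/|k'|)^{d+2}\}\le CN$.

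*Part (b).* We apply Lemma A.2. For $l\le L$ we have $\nu_l\le\nu_L\le n$. Also, uniformly over the classes,

$$\sum_{k'\in k+n\mathbb Z^d}|k'|^{4-d}e^{-c|k'|/n}\le Cn^{4-d}.$$

Every member of the class of $(\lfloor n/2\rfloor,0,\dots,0)$ has length at least $n/3$. Layer $l$ therefore contributes at most $CN\gamma_l^2\pi_l\,n^{4-d}e^{-cn/\nu_L}$ to that eigenvalue. It contributes at least $cN\gamma_l^2\pi_l\,n^{-d}$ to the eigenvalue of the class of $(1,0,\dots,0)$. Summing over $l$ and dividing gives the lower bound.

For the upper bound, take $\gamma_L=1$ and all other weights zero. Every eigenvalue then lies between $cN\pi_Ln^{-d}e^{-Cn/\nu_L}$ and $CN\pi_Ln^{4-d}$. ∎

### A.4 Proof of Theorem 4.1

We compare the training run with gradient descent in $H^2(\mathbb T^d)$. This needs one result about the network and one about the PDE.

Define $\Phi_\theta:\mathbb R^{mL}\to C^4(\mathbb T^d)$ by $\Phi_\theta a'=m^{-1/2}\sum_l\gamma_l\,a_l'\cdot h_l$, where the $h_l$ are the hidden layers at $\theta$. Thus $v_\theta=\Phi_\theta a$. Write $\Phi_0=\Phi_{\theta_0}$.

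**Proposition A.3.** *Assume A1, $\gamma_l\in[0,1]$ and $m\ge CL$. With probability at least $1-10^{-L}$, the following hold.*

1. *For every $\theta$, $\|\Phi_\theta\|\le\big(C(1+\|\theta-\theta_0\|)\big)^{CL}$.*
2. *For every $R\le\sqrt m/4$, the map $\theta\mapsto\Phi_\theta$ is Lipschitz on the ball $\|\theta-\theta_0\|\le R$, with constant $C^L(1+R)^Cm^{-1/4}$.*
3. *$\|\Phi_0\Phi_0^*-\Theta_L\|_{H^{-4}\to H^4}\le C^Lm^{-1/4}$.*

The proof is in Section A.6. For $v\in H^2(\mathbb T^d)$, put

$$\rho(v)=\mathcal N[Bv]-f,\qquad\mathcal E(v)=\tfrac12\|\rho(v)\|^2 .$$

Unmarked norms and inner products of functions are those of $L^2(\Omega)$.

**Lemma A.4.** *Under A2, for all $v,v'\in H^2(\mathbb T^d)$,*

$$c\|\rho(v)\|\le\|\mathcal E'(v)\|_{-2}\le C\|\rho(v)\|,\qquad\|Bv-u^*\|_{H^2(\Omega)}\le C\|\rho(v)\|,\tag{9}$$

$$\|\mathcal E'(v')-\mathcal E'(v)\|_{-2}\le C(1+\|\rho(v)\|)\,\|v'-v\|_2,\tag{10}$$

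$$\|\mathcal E'(v)\|_{-7/4}\le C(1+\|v\|_{9/4}).\tag{11}$$

*Proof.* The map $B$ is bounded from $H^\sigma(\mathbb T^d)$ to $H^\sigma(\Omega)$ for every $\sigma\ge0$.

It also has a bounded right inverse from $H^2\cap H_0^1(\Omega)$ to $H^2(\mathbb T^d)$. Given $u$, set $v=(1-\zeta^2/2)u$ in $\Omega$, and $v(x)=-\frac12\zeta(x)u(x^*)$ outside $\Omega$. Then $Bv=u$. Near $\partial\Omega$, the function $v$ is the odd reflection of $u/2$, which lies in $H^2$ because $u$ has zero trace.

We have

$$\mathcal E'(v)[\psi]=\langle\rho(v),\mathcal D_vB\psi\rangle,\qquad\mathcal D_v=-\nabla\cdot(A\nabla\,)+\partial_ug(x,Bv).$$

Operators of the form $-\nabla\cdot(A\nabla\,)+V$ with $0\le V\le\sup\partial_ug$ are isomorphisms from $H^2\cap H_0^1$ to $L^2$, with uniform bounds. This follows from the energy estimate and elliptic regularity.

We can therefore choose $\psi$ with $\mathcal D_vB\psi=\rho(v)$ and $\|\psi\|_2\le C\|\rho(v)\|$. This gives the lower bound in (9), and the upper bound is immediate. By the mean value theorem, $\rho(v)$ is the image of $Bv-u^*$ under another operator of this form. This gives the error bound in (9).

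The map $\rho$ is Lipschitz from $H^2$ to $L^2$. Since $d\le3$, the coefficient of $\mathcal D_{v'}-\mathcal D_v$ is at most $C\|v'-v\|_2$ in $L^\infty$. These two facts give (10).

Finally, $\|\rho(v)\|_{H^{1/4}(\Omega)}\le C(1+\|v\|_{9/4})$. We have $H^{1/4}(\Omega)=H_0^{1/4}(\Omega)$, and a second-order operator with smooth coefficients maps $H^{7/4}(\Omega)$ boundedly into the dual of this space (Lions and Magenes, 1972, Chapter 1, Sections 11–12). The zeroth-order term of $\mathcal D_v$ is bounded on $L^2$. This gives (11). ∎

*Proof of Theorem 4.1.*

**Step 1: the ideal iteration.** Define

$$\bar v_0=0,\qquad\bar v_{t+1}=\bar v_t-\eta\,\Theta_\infty\mathcal E'(\bar v_t).$$

By Section A.3, $\hat\Theta_\infty(k)\asymp\langle k\rangle^{-4}$ for all $k$. Together with (9) and (10), this gives

$$\mathcal E(\bar v_{t+1})\le\Big(1-c\eta+C\eta^2\big(1+\|\rho(\bar v_t)\|\big)\Big)\,\mathcal E(\bar v_t).$$

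For a small fixed $\eta$, it follows that $\|\rho(\bar v_t)\|\le Ce^{-ct}$.

Since $\Theta_\infty$ maps $H^{-7/4}$ to $H^{9/4}$, (11) gives $\|\bar v_t\|_{9/4}\le C^t$. By (8), the norm of $\Theta_\infty-\Theta_L$ from $H^{-7/4}$ to $H^2$ is at most $C\mu^{-L/4}$. Hence

$$\|(\Theta_\infty-\Theta_L)\,\mathcal E'(\bar v_t)\|_2\le C^{t+1}\mu^{-L/4}.\tag{12}$$

**Step 2: the induction.** Work on the event of Proposition A.3. Put $v_t=v_{\theta_t}$ and $\delta_t=\|v_t-\bar v_t\|_2$, so that $\delta_0=0$. We prove by induction, for $t\le c_0L$, that

$$\delta_t\le C_2^t\mu^{-L/4}\qquad\text{and}\qquad\|\theta_{t+1}-\theta_t\|\le C_1 .$$

The constants $C_1,C_2\ge1$ are determined below. The constant $c_0\le1$ is chosen so that $(eC_2)^{c_0}\le\mu^{1/4}$. The first bound then implies $\delta_t\le e^{-t}$.

Call a quantity *negligible* if it is at most $C^L(m^{-1/4}+\tau)$, where $C$ may depend on $C_1$. We choose the constant in the theorem last. We make it so large that $2C_1L\le\sqrt m/4$ and that each negligible quantity below is at most $\mu^{-L/4}$. The constants $C_1$ and $C_2$ use only this last bound, so the choice is not circular.

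**Step 3: one gradient step.** Suppose that the bound on $\delta_t$ holds and that all earlier steps have norm at most $C_1$. Then $\|\theta_t-\theta_0\|\le C_1L$. By Proposition A.3, $\Phi_{\theta_t}-\Phi_0$ is negligible, and $\|\Phi_{\theta_t}\|$ and $\|v_t\|_{C^4}$ are at most $C^L$. Since $\delta_t\le1$, we also have $\|\mathcal E'(v_t)\|_{-2}\le C$.

Let $\mathcal E_\tau$ be the quadrature version of $\mathcal E$, so that $\mathcal L(\theta)=\mathcal E_\tau(v_\theta)$. The integrand of $\mathcal E'(v_t)[\psi]$ has $C^1$ norm at most $C^L\|\psi\|_{C^4}$. Therefore

$$|\mathcal E_\tau'(v_t)[\psi]|\le C^L\|\psi\|_{C^4},\qquad\big|\mathcal E_\tau'(v_t)[\psi]-\mathcal E'(v_t)[\psi]\big|\le C^L\tau\|\psi\|_{C^4}.$$

By the first estimate and part 2 of the proposition, the gradient of $\mathcal L$ with respect to $(W,b)$ is negligible. The gradient with respect to $a$ is $\Phi_{\theta_t}^*\mathcal E_\tau'(v_t)$. By the second estimate, it equals $\Phi_0^*\mathcal E'(v_t)$ up to a negligible error.

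By part 3 of the proposition and (7),

$$\|\Phi_0^*\mathcal E'(v_t)\|^2=\mathcal E'(v_t)\big[\Phi_0\Phi_0^*\mathcal E'(v_t)\big]\le C .$$

So the step has norm at most a constant, which we take as $C_1$.

Both $\theta_t$ and $\theta_{t+1}$ now lie within $2C_1L$ of $\theta_0$. At each of them, $v_\theta-\Phi_0a$ is negligible in $C^4$. Using part 3 again, we obtain

$$v_{t+1}=v_t-\eta\,\Theta_L\mathcal E'(v_t)+r_t,\qquad\|r_t\|_2\le\mu^{-L/4}.$$

Subtract the ideal iteration, and use (7), (10) and (12). This gives

$$\delta_{t+1}\le C\delta_t+C^{t+1}\mu^{-L/4}.$$

Taking $C_2=2C$ closes the induction.

Finally, (9) gives $\|u_{\theta_t}-u^*\|_{H^2(\Omega)}\le C\delta_t+C\|\rho(\bar v_t)\|\le Ce^{-ct}$. ∎

### A.5 Proof of Theorem 4.2

Fix a nonzero $\psi\in C_c^\infty(\Omega)$, and define

$$w_j=\psi\cos(2^jx_1),\qquad u^*=\sum_{j\ge1}2^{-7j/2}w_j,\qquad f=-\Delta u^* .$$

Then $u^*\in C^3$ has compact support, so $f\in C^1$.

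Integration by parts gives $\langle w_i,w_j\rangle=O(2^{-4j})$ uniformly in $i\ne j$. Also, $\|w_j\|^2\to\frac12\|\psi\|^2$. Hence $\langle u^*,w_j\rangle\ge c\,2^{-7j/2}$ for large $j$.

Integration by parts also gives $|\langle u,w_j\rangle|\le C2^{-4j}\|u\|_{H^4(\Omega)}$ for any $u$. So if $\|u-u^*\|\le\varepsilon$, then

$$c\,2^{-7j/2}\le C\varepsilon+C2^{-4j}\|u\|_{H^4(\Omega)}.$$

We may assume that $\varepsilon$ is small, since otherwise both claims hold after decreasing $c$. Choose $j$ so that $2^{-7j/2}$ is comparable to a large constant times $\varepsilon$. Taking $u=u_\theta$ or $u=v_\theta$, we obtain

$$\|v_\theta\|_4\ge c\,\varepsilon^{-1/7}.\tag{13}$$

Work on the event of Proposition A.3. Put $R=\|\theta-\theta_0\|$, so that $\|a\|\le R$.

*Part (a).* By part 1 of the proposition, $\|v_\theta\|_4\le(C(1+R))^{CL}$. Comparing this with (13) proves the claim.

*Part (b).* If $R>\sqrt m/4$, the claim follows from $m\ge1/\varepsilon$. Suppose that $R\le\sqrt m/4$.

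Lemma A.1 with $p=4$ gives $\|\Theta_L\|_{H^{-4}\to H^4}\le CL^5$. For $m\ge C^L$, part 3 of the proposition gives the same bound for $\Phi_0\Phi_0^*$. Hence $\|\Phi_0a\|_4\le CL^{5/2}R$.

Part 2 gives $\|(\Phi_\theta-\Phi_0)a\|_4\le C(1+R)^C$. Together these imply $\|v_\theta\|_4\le C\big(L(1+R)\big)^C$. Comparing with (13) completes the proof. ∎

### A.6 Proof of Proposition A.3

Write $E_l=P_lW_l$. At initialization the rows of $E_l$ are uniform on the unit sphere. They are independent of each other and of the lower layers.

**Step 1: moments at initialization.** We claim that for all integers $i\ge0$ and $p\ge2$, uniformly in $m$ and $j$,

$$\mathbb E\|z_{l,j}\|_{C^i}^p+\mathbb E\|h_{l,j}\|_{C^i}^p\le C_{i,p}^{\,l}.\tag{14}$$

If $\xi$ is uniform on the unit sphere and $y\in\mathbb R^m$, then

$$\mathbb E|\xi\cdot y|^p\le C_p\big(\|y\|^2/m\big)^{p/2}\le\frac{C_p}m\sum_j|y_j|^p .$$

The neurons of a layer are identically distributed. So for $l\ge2$ and every multi-index $\alpha$,

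$$\mathbb E|\partial^\alpha z_{l,1}(x)|^p\le C_p\,\mathbb E|\partial^\alpha h_{l-1,1}(x)|^p .$$

Let $Q_l(i,p)$ be the largest $L^p(\mathbb P)$ norm of $\partial^\alpha z_{l,1}(x)$ over all $x$ and $|\alpha|\le i$. The first layer is Gaussian and $\phi$ is bounded, so $Q_1(i,p)$ and $Q_l(0,p)$ are bounded independently of $l$ and $m$.

In the chain rule for $\partial^\alpha\phi(z)$, the derivative of top order appears only once, in the term $\phi'(z)\partial^\alpha z$. Hölder's inequality therefore gives, for $i\ge1$,

$$Q_l(i,p)\le C_{i,p}\Big[Q_{l-1}(i,p)+\big(1+Q_{l-1}(i-1,ip)\big)^i\Big].$$

Induction on $i$ yields $Q_l(i,p)\le C_{i,p}^{\,l}$. The embedding $H^{i+2}\subset C^i$ and the chain rule then give (14).

**Step 2: the kernel.** Let $K_l^m(x,y)=h_l(x)\cdot h_l(y)/m$ at initialization, and put

$$\epsilon_l=\sup_{x,y}\Big(\mathbb E|K_l^m(x,y)-K_l(x,y)|^2\Big)^{1/2}.$$

Conditionally on the lower layers, $K_l^m(x,y)$ is an average of $m$ independent bounded terms. It therefore differs from its conditional mean by $O(m^{-1/2})$ in $L^2(\mathbb P)$. For $l=1$ that mean is $K_1(x,y)$.

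For $l\ge2$, replacing a row $W_{l,j}/\|W_{l,j}\|$ by $W_{l,j}/\sqrt m$ changes the conditional mean by $O(m^{-1/2})$, because $\|h_{l-1}\|\le C\sqrt m$. After this replacement the mean is $\mathbb E\,\phi(X)\phi(X')$, where $(X,X')$ is Gaussian with covariance given by $K_{l-1}^m$ at $\{x,y\}$.

By Gaussian interpolation, this expectation is a Lipschitz function of the covariance. At the covariance given by $K_{l-1}$, it equals $K_l(x,y)$. Hence $\epsilon_l\le C\epsilon_{l-1}+Cm^{-1/2}$, and so $\epsilon_l\le C^lm^{-1/2}$.

By (14), $\mathbb E\|K_l^m\|_{H^{16}(\mathbb T^{2d})}\le C^l$ for every $m$. By lower semicontinuity, $K_l$ satisfies the same bound. Interpolating between $L^2$ and $H^{16}$ gives

$$\mathbb E\|K_l^m-K_l\|_{H^8(\mathbb T^{2d})}\le C^lm^{-1/4}.$$

The $H^8$ norm of a kernel controls its operator norm from $H^{-4}$ to $H^4$. Since $\Phi_0\Phi_0^*=\sum_l\gamma_l^2K_l^m$, Markov's inequality proves part 3 outside an event of probability $10^{-L}/4$.

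**Step 3: a deterministic perturbation bound.** For a vector-valued function $y$, put

$$|y|_i=\max_{|\alpha|\le i}\sup_x\|\partial^\alpha y(x)\| .$$

Suppose that the following hold at a parameter $\theta$, for some $S\ge1$:

- every row of $W_l$, $l\ge2$, has norm at least $\sqrt m/4$;
- $\|E_l\|_{\rm op}\le7$ for $l\ge2$;
- $\|z_{l,j}\|_{C^4}\le S$ for all $l$ and $j$.

Let $\theta'$ be any other parameter, and put $r=\|\theta'-\theta\|$. We claim that

$$|z_l'-z_l|_4+|h_l'-h_l|_4\le r\Big[C^L(1+r/\sqrt m)^L(1+r)\,S\Big]^{C_*},\tag{15}$$

where $C_*$ is an absolute constant.

For nonzero vectors, $\big\|w'/\|w'\|-w/\|w\|\big\|\le2\|w'-w\|/\|w\|$. Hence $\|E_l'-E_l\|_F\le8r/\sqrt m$. We also have $|h_{l-1}|_4\le CS^4\sqrt m$. For $i\le4$ and $l\ge2$, it follows that

$$|z_l'-z_l|_i\le(7+8r/\sqrt m)\,|h_{l-1}'-h_{l-1}|_i+CS^4r .$$

In the first layer, $|z_1'-z_1|_i\le Cr$.

Put $D_i=\max_l|z_l'-z_l|_i$ and $D_{-1}=0$. Expand $\partial^\alpha(h_l'-h_l)$ by the chain rule, for $|\alpha|\le i$. The term of top order is $\phi'(z_l')\,\partial^\alpha(z_l'-z_l)$.

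Every other term contains one difference of order less than $i$, which we measure in the Euclidean norm. Apart from bounded derivatives of $\phi$, it has at most four further factors, each bounded entrywise by $S+D_{i-1}$. Therefore

$$|h_l'-h_l|_i\le C|z_l'-z_l|_i+CD_{i-1}(S+D_{i-1})^4 .$$

Iterating over the layers gives

$$D_i\le C^L(1+r/\sqrt m)^L\Big[S^4r+D_{i-1}(S+D_{i-1})^4\Big].$$

Applying this for $i=0,\dots,4$ proves (15).

**Step 4: conclusion.** Fix an integer $p\ge4(C_*+1)^2$. Each of the following three events fails with probability at most $10^{-L}/4$.

- For $l\ge2$, all rows of $W_l$ have norm at least $\sqrt m/2$, and $\|W_l\|_{\rm op}\le3\sqrt m$. This is standard Gaussian concentration, as $m\ge CL$. It implies $\|E_l\|_{\rm op}\le6$.
- $S_0:=1+\max_{l,j}\|z_{l,j}\|_{C^4}\le C^Lm^{1/p}$. This follows from (14), Markov's inequality and a union bound.
- $m^{-1}\sum_{l,j}\|h_{l,j}\|_{C^4}^2\le C^L$. This follows from (14) and Markov's inequality, and it implies $\|\Phi_0\|\le C^L$.

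Assume that these three events and the event of Step 2 all hold. For any two parameters,

$$\|\Phi_{\theta'}-\Phi_\theta\|\le C\sqrt{L/m}\,\max_l|h_l'-h_l|_4 .$$

Apply (15) with base point $\theta_0$. Since $S_0^{C_*}\le C^Lm^{1/4}$, this proves part 1.

For part 2, let $\|\theta-\theta_0\|\le R\le\sqrt m/4$. The rows at $\theta$ have norm at least $\sqrt m/4$, and $\|E_l\|_{\rm op}\le6+4R/\sqrt m\le7$. By (15) at $\theta_0$, the hypotheses of Step 3 hold at $\theta$ with

$$S=\big[C^L(1+R)S_0\big]^{C_*+1}.$$

Apply (15) at $\theta$ and let $r\to0$. By the choice of $p$, the local Lipschitz constant of $\theta\mapsto\Phi_\theta$ is at most

$$C^L(1+R)^C\,S_0^{C_*(C_*+1)}\,m^{-1/2}\le C^L(1+R)^Cm^{-1/4}.$$

The ball is convex, so part 2 follows. ∎
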